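\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\xbf}{\mathbf x}
\newcommand{\ubf}{\mathbf u}
\newcommand{\Qbf}{\mathbf Q}
\newcommand{\Vbf}{\mathbf V}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Fbb}{\mathbb F}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Xcal}{\mathcal X}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

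\title{Exact Multi-Agent Q-Learning Under Bursty Byzantine Edge Attacks with Logarithmic-Size Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents that learn optimal value functions over an unknown, time-varying network whose edges are under Byzantine attack. Known exact methods cap the number of attacked edges at every time step and relay lists of real numbers, and rare violations of the cap can destroy their convergence. We bound only the long-run average $\rho$ of attacked edges per step, so the attacker may seize the whole network for arbitrarily long periods. We give a Q-learning algorithm that converges almost surely to the optimal value functions whenever $2\rho$ is below the mean edge connectivity $\lambda$. For a fixed margin, each agent broadcasts $3\log_2 n+O(1)$ bits per step, and its computation is polynomial. The method lets true and forged evidence cancel in a flow, without validating any message. The threshold is sharp on every network whose cuts have time averages. At time $t$ the agents hold the pooled cost averages of almost the first $(1-2\rho/\lambda)t$ steps, and no algorithm can improve this fraction. Finally, we determine the smallest achievable error of each agent for every graph sequence and every attack rate.
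\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), a team minimizes the average of costs that its members observe privately. No agent can evaluate this objective alone, so learning depends on communication. With reliable links, the QD-learning algorithm of Kar, Moura and Poor~\cite{kar} brings every agent to the optimal value functions.

This dependence exposes the team to attack. When agents themselves are Byzantine, filtering extreme values gives approximate solutions~\cite{xie}, and exact evaluation is in general out of reach~\cite{hairi}. Lee and Panagou~\cite{lp} showed that exactness can be restored when only edges are attacked. Their FRQD-learning algorithm converges almost surely to the optimum if at most $F$ edges are attacked in each round and every communication graph is $(6F+1,0)$-redundant~\cite[Thm.~1]{lp}. It uses two rounds per step and messages of up to $n-1$ real numbers, and they leave the reduction of this overhead open~\cite[Remark~1]{lp}. Their later actor-critic method~\cite{lp2} also relies on a per-step budget, two-hop relaying and redundancy.

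Adversarial links have a longer history in distributed computing. On a fixed graph, connectivity $2F+1$ is the classical requirement against $F$ faults, whether static~\cite{dolev,pelc} or mobile~\cite{sw}. Hitron and Parter~\cite{hp} treat static edge faults on unknown graphs, and Maurer, Tixeuil and D\'efago~\cite{mtd} treat a fixed set of Byzantine nodes in a dynamic network. Closest to our attack model, Fischer and Parter~\cite{fp} allow $F$ corrupted edges per round on average. Their general compiler for this model uses a fixed graph with a given packing of order $F\log n$ spanning trees. Interactive coding~\cite{hs,cgh} also handles cumulative budgets on fixed graphs, with thresholds that are optimal up to constant factors. On a fixed, known graph one can stream copies of a message along edge-disjoint paths and take a majority. None of these methods for cumulative budgets applies when the graph changes unpredictably at every step, as it may in~\cite{lp}.

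In this paper we reach the sharp threshold for cumulative budgets on such networks, using short messages. We borrow three tools. Moving flow from high to low buffers, with a potential-function analysis, comes from Slide~\cite{slide} and from Awerbuch and Leighton~\cite{al}; the Byzantine version of Slide in~\cite{abo} relies on digital signatures. Sign-based updates and their relation to cuts appear in total-variation consensus~\cite{bbj}. Code concatenation and soft decoding are due to Forney~\cite{forney}. Our central step is to show that, in a suitable combination of these tools, attacking one edge for one step costs at most two units of flow, wherever and whenever the attack occurs.

\textit{Contributions:} We introduce Burst-Resilient Q-learning (BRQ-learning) and prove the following.
\begin{itemize}
\item BRQ-learning converges to the optimal value functions at every attack rate $\rho<\lambda/2$ (Theorem~\ref{thm:main}). In particular, the conclusion of~\cite[Thm.~1]{lp} holds on $(2F+1)$-edge-connected graphs, with $F$ attacked edges \emph{on average} and one broadcast of at most $3\log_2n+8$ bits per step (Corollary~\ref{cor}).
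\item The attack costs the agents little more than the most recent fraction $2\rho/\lambda$ of their data, and this loss is unavoidable (Theorem~\ref{thm:delay}).
\item For every graph sequence and every rate, including rates that rule out exact learning, we find the optimal worst-case error of each agent (Theorem~\ref{thm:error}).
\end{itemize}

\section{Problem Statement}
We write $\|\cdot\|$ for the maximum norm, $z_+=\max\{z,0\}$, and $\sgn(0)=0$. Time intervals consist of integers.

The agents form the set $\Vcal=\{1,\dots,n\}$, $n\ge2$. At step $t$ they hold one round of communication over a simple undirected graph $\Gcal(t)=(\Vcal,\Ecal(t))$. A \emph{cut} is a nonempty proper subset $\Scal\subset\Vcal$, and $d_t(\Scal)$ is the number of edges of $\Gcal(t)$ with exactly one end in $\Scal$.

The environment is the Markov decision process (MDP) of~\cite{kar,lp}. It has finite state and action sets $\Xcal$ and $\Ucal$, transition probabilities $p^u_{xx'}$, and discount factor $\gamma\in(0,1)$. All agents see the state $\xbf_t$ and the action $\ubf_t$. Only agent $i$ sees its random cost $c^i(\xbf_t,\ubf_t)$, whose mean at $(x,u)$ is $\mu^i_{x,u}$. With $\mu=\frac1n\sum_i\mu^i$, the optimal value functions $\Qbf^*$ and $\Vbf^*$ are defined by
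\[
Q^*_{x,u}=\mu_{x,u}+\gamma\sum_{x'}p^u_{xx'}V^*_{x'},\qquad V^*_x=\min_uQ^*_{x,u}.
\]

\begin{definition}[Rate-$\rho$ Byzantine Edge Attack]
At each step $t$ an omniscient attacker selects any subset of $\Ecal(t)$. On each selected edge it may replace or drop the message in both directions. Let $Z(t)$ be the number of pairs $(s,e)$ such that $s<t$ and edge $e$ is selected at step $s$. The attack is a \textbf{rate-$\rho$ attack} if $\limsup_{t\to\infty}Z(t)/t\le\rho$.
\end{definition}

The $F$-total attack of~\cite{lp} selects at most $F$ edges per round and is therefore a rate-$F$ attack. A rate-$\rho$ attacker can do much more. For instance, it can control every edge throughout $[t,(1+\rho/n^2)t)$ for infinitely many $t$.

\begin{assumption}\label{as:coop}
Each agent executes the algorithm faithfully and knows $n$, its own index and the time.
\end{assumption}

\begin{problem}\label{prob}
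Under a rate-$\rho$ attack, make every agent learn $\Qbf^*$ and $\Vbf^*$, using messages of bounded length and no knowledge of the graphs.
\end{problem}

FRQD-learning does not solve Problem~\ref{prob} even for $\rho=0$ and real-valued messages. At the times $2^m$, let the attacker take all edges of one agent and relay the same forged value over each. This value passes the test of $3F+1$ repetitions in~\cite[Alg.~1]{lp}, so a Q-value of that agent is reset arbitrarily infinitely often.

\section{Burst-Resilient Q-Learning}
We begin by separating learning from communication. Agent $i$ keeps an estimate $\hat c^i(t)$ of the table $\mu$. It sets $V^i_x(t)=\min_uQ^i_{x,u}(t)$ and updates
\begin{align}
Q^i_{x,u}(t+1)={}&(1-\alpha_{x,u}(t))Q^i_{x,u}(t)\notag\\
&+\alpha_{x,u}(t)\big(\hat c^i_{x,u}(t)+\gamma V^i_{\xbf_{t+1}}(t)\big).\label{eq:q}
\end{align}
Here $\alpha_{x,u}(t)=m^{-\nu}$ if step $t$ is the $m$-th visit to $(x,u)$ and $\alpha_{x,u}(t)=0$ otherwise, with $\nu\in(1/2,1]$. Our stochastic assumptions are those of~\cite{kar,lp}, except that second moments suffice.

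\begin{assumption}\label{as:mdp}
Let $\Fcal_t$ be generated by the states and actions up to time $t$ and the costs before time $t$. Given $\Fcal_t$, the next state has law $p^{\ubf_t}_{\xbf_t\,\cdot}$ and the cost of agent $i$ has mean $\mu^i_{\xbf_t,\ubf_t}$. The costs at successive visits to each pair have uniformly bounded second moments.
\end{assumption}

\begin{assumption}\label{as:io}
Almost surely, each pair $(x,u)$ is visited infinitely often.
\end{assumption}

Let $\bar c^i_{x,u}(t)$ be the average cost seen by agent $i$ at $(x,u)$ before time $t$, or $0$ if there was no visit. Let $\bar c(t)=\frac1n\sum_i\bar c^i(t)$ be the pooled table.

\begin{lemma}\label{lem:q}
Under Assumptions~\ref{as:mdp} and~\ref{as:io}, almost surely $\bar c^i(t)\to\mu^i$ and, whatever the estimates $\hat c^i(t)$ are,
\[
\limsup_t\|\Qbf^i(t)-\Qbf^*\|\le\frac{\limsup_t\|\hat c^i(t)-\mu\|}{1-\gamma}.
\]
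\end{lemma}
\begin{proof}
The centered costs $X_1,X_2,\dots$ of agent $i$ at the visits to $(x,u)$ are martingale differences. Hence $\sum_mX_m/m$ is an $L^2$-bounded martingale and converges. Kronecker's lemma gives the first claim.

Let $\Qbf^\circ(t)$ follow~\eqref{eq:q} with $\mu$ in place of $\hat c^i(t)$. Discounted Q-learning converges almost surely when the step sizes of each pair are adapted, lie in $[0,1]$, have infinite sum and have bounded sum of squares~\cite[Thm.~4]{tsi}. Thus $\Qbf^\circ(t)\to\Qbf^*$.

Fix a sample path and $\epsilon>\limsup_t\|\hat c^i(t)-\mu\|$. Put $D_{x,u}(t)=(|Q^i_{x,u}(t)-Q^\circ_{x,u}(t)|-\epsilon/(1-\gamma))_+$. Subtracting the two recursions gives, for large $t$,
\[
D_{x,u}(t+1)\le(1-\alpha_{x,u}(t))D_{x,u}(t)+\alpha_{x,u}(t)\gamma\|D(t)\|.
\]
So $\|D(t)\|$ is eventually nonincreasing, with some limit $D_\infty$. Since $\sum_t\alpha_{x,u}(t)=\infty$, the same inequality gives $\limsup_tD_{x,u}(t)\le\gamma D_\infty$ for each pair. Therefore $D_\infty=0$.
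\end{proof}

\subsection{The BRQ-Learning Algorithm}
By Lemma~\ref{lem:q}, it is enough to deliver the tables $\bar c^j$ to every agent. The algorithm has two parameters $\theta,\delta\in(0,1)$. Put $\eta=\delta^2/n^4$. Let $q$ be the least power of two with $q\ge5n^2/\delta$, and let $J$ be the least integer with $(1+\eta)^{-J}\le\theta$. Time is divided into \emph{frames} $\Phi_k=[T_k,T_{k+1})$, where
\[
T_0=\lceil1/\eta\rceil,\quad N_k=\lceil\eta T_k\rceil,\quad T_{k+1}=T_k+N_k.
\]
Note that $\eta T_k\le N_k\le2\eta T_k$.

\textbf{Snapshots.} At time $T_k$, agent $j$ clips the entries of $\bar c^j(T_k)$ to $[-T_k,T_k]$ and rounds them to the nearest multiples of $1/T_k$. The result is its $k$-th \emph{snapshot}, written as a string of $\ell_k=|\Xcal||\Ucal|\lceil\log_2(2T_k^2+1)\rceil$ signs.

\textbf{Flows.} Each sign $\sigma\in\{\pm1\}$ of this snapshot travels from the \emph{source} $j$ to each \emph{sink} $v\ne j$ by a separate \emph{flow}, which is active in frames $k,\dots,k+J-1$. Let $H=\lceil\delta T_{k+J}/n\rceil$. In this flow every agent $i$ has an integer \emph{level} $h_i\in[-H,H]$. The source stays at $\sigma H$ and the sink stays at $0$. The other agents, called \emph{relays}, start at $0$.

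During a frame the levels are frozen. The exchange described below gives agent $i$, for each $p\ne i$, a guess $\hat h_{ip}$ of $h_p$ and an integer weight $r_{ip}$. At the end of the frame it computes
\begin{equation}\label{eq:g}
g_i=\sum_{p\ne i}r_{ip}\sgn(\hat h_{ip}-h_i).
\end{equation}
A relay moves to the point of $[-H,H]$ nearest to $h_i+g_i$. The sink adds $g_v$ to a \emph{score} $Y$, which starts at $0$. After the last frame the sink reads $+1$ if $Y>0$ and $-1$ otherwise.

\textbf{Coded exchange.} In frame $k$, agent $p$ writes its levels in all active flows as a string $y_p\in\{0,1\}^{L}$. The format and the length $L=L_k$ are common to all agents. Call the frame \emph{long} if $N=N_k$ is at least $q^5L^2$. In other frames nothing is sent and all weights are zero.

In a long frame, let $P$ be the least power of $q$ with $P\ge qL$, so that $P^2\le q^4L^2\le N/q$. View the field $\Fbb_P$ as a coordinate space over $\Fbb_q$ with its dot product. View a string $y$ as the coefficients of a polynomial over $\Fbb_P$ of degree less than $L$. The \emph{codeword} of $y$ is the list
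\[
\big(b\cdot y(\xi)\big)_{(\xi,b)\in\Fbb_P^2},
\]
repeated $\lfloor N/P^2\rfloor$ times. This is a Reed--Solomon code concatenated with a Hadamard code. Its length $N'$ satisfies $N-N/q\le N'\le N$. In each of the first $N'$ steps of the frame, agent $p$ broadcasts its index and the next symbol of the codeword of $y_p$. The attacker can forge both.

For each $p\ne i$, agent $i$ assembles a word of length $N'$. If exactly one well-formed message with index $p$ arrives in a step, its symbol is entered. Otherwise that position is blank. The \emph{agreement} $A_{ip}(y)$ is the number of nonblank positions that match the codeword of $y$, minus the number that do not. The decoder of Lemma~\ref{lem:link} returns a string $\hat y_{ip}$, from which the guesses $\hat h_{ip}$ are read. The weight is $r_{ip}=A_{ip}(\hat y_{ip})_+$. Throughout, a bit pattern that encodes no valid number is read as $0$.

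\begin{algorithm}[t]
\caption{BRQ-Learning, step $t$ of agent $i$}\label{alg}
\SetKwInOut{Inputs}{Inputs}
\Inputs{$n,\theta,\delta$, any $\Qbf^i(0)$; initially $\hat c^i=0$}
\If{$t=T_k$ for some $k$}{
If $k\ge1$, decode frame $k-1$ and update all levels and scores using~\eqref{eq:g}\;
If $k\ge J$, close the flows opened at $T_{k-J}$ and set $\hat c^i$ to the average of the $n$ snapshots from that time, as read by agent $i$\;
Take snapshot $k$, open the flows of all $k$-th snapshots, and form $y_i$\;
}
Broadcast and record the code symbols of step $t$\;
Observe $\xbf_t$, $\ubf_t$, $c^i(\xbf_t,\ubf_t)$, $\xbf_{t+1}$ and update $\bar c^i$\;
Update $\Qbf^i$ and $\Vbf^i$ by~\eqref{eq:q}\;
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg} collects these steps. A burst can corrupt every relay, but relays hold little evidence because their levels are bounded. Evidence accumulates in the score of the sink, which the attacker can lower only by spending its budget. In contrast to~\cite{lp}, the agents disclose cost averages instead of Q-values, and they use more memory. \hfill$\bullet$
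\end{remark}

\subsection{Mean Connectivity}
Since the attack is limited only on average, we measure the network on average as well.

\begin{definition}[Mean Connectivity]
The \textbf{lower and upper widths} of a cut $\Scal$ are
\begin{align*}
\underline\omega(\Scal)&=\inf_{0<\vartheta<1}\ \liminf_{t\to\infty}\frac1{(1-\vartheta)t}\sum_{\vartheta t\le s<t}d_s(\Scal),\\
\overline\omega(\Scal)&=\limsup_{t\to\infty}\frac1t\sum_{s<t}d_s(\Scal).
\end{align*}
The \textbf{mean connectivity} is $\lambda=\min_\Scal\underline\omega(\Scal)$. The network \textbf{has time averages} if $\frac1t\sum_{s<t}d_s(\Scal)$ converges for every cut.
\end{definition}

\begin{prop}\label{prop}
(a) If every $\Gcal(t)$ is $r$-edge-connected, then $\lambda\ge r$. (b) Every $(r,r')$-redundant graph in the sense of~\cite{lp} is $r$-edge-connected. (c) If the network has time averages, then $\underline\omega=\overline\omega$.
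\end{prop}
\begin{proof}
In (a), $d_t(\Scal)\ge r$ for all $t$ and $\Scal$. For (b), redundancy requires that the pairs joined by $r$ paths of length at most two form a connected graph on $\Vcal$. Every cut separates one such pair, and its $r$ paths are edge-disjoint. In (c), the sum over $[\vartheta t,t)$ equals $(1-\vartheta)t\,\overline\omega(\Scal)+o(t)$.
\end{proof}

Fixed and periodic networks have time averages, and so do stationary ergodic networks almost surely. For these, $\lambda$ is the minimum cut of the graph weighted by edge frequencies, which is computable in $O(n^3)$ operations~\cite{stoer}. No single $\Gcal(t)$ has to be connected.

\subsection{Sufficient Conditions for BRQ-Learning}
Two lemmas lead to the main theorem. Both hold for every realization of the graphs and the attack, which may therefore be chosen adaptively.

Fix a long frame of length $N$. Let $a_{ip}=a_{pi}$ count its steps in which the edge $\{i,p\}$ is present and not attacked. Let $f_{ip}$ count the messages with index $p$ that reach $i$ over attacked edges. The first lemma says that a forged message changes~\eqref{eq:g} by at most one unit, up to a small coding loss.

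\begin{lemma}\label{lem:link}
There is a decoder, with time and memory polynomial in $q$, $L$ and $\log N$, such that for every $\psi:\{0,1\}^L\to[-1,1]$,
\begin{equation}\label{eq:link}
|r_{ip}\psi(\hat y_{ip})-a_{ip}\psi(y_p)|\le f_{ip}+5N/q.
\end{equation}
\end{lemma}
\begin{proof}
We omit the subscript $ip$. We use twice the following fact: the agreements of two words with the received word sum to at most twice the number of positions where the two words coincide. Indeed, every other position contributes at most $0$ to the sum.

\textbf{Part 1 (Decoder):} We construct a decoder that returns $y$ whenever $A(y)>2N'/q$. For $\xi,z\in\Fbb_P$, let $A_\xi(z)$ be the agreement of the symbols $b\cdot z$ on the $N'/P$ positions with first coordinate $\xi$, divided by $N'/P$. For $z\ne z'$, we have $b\cdot z=b\cdot z'$ for a fraction $1/q$ of all $b$. Hence
\begin{equation}\label{eq:inner}
A_\xi(z)+A_\xi(z')\le2/q.
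\end{equation}
Let $z_\xi$ maximize $A_\xi$, and put $\beta_\xi=(A_\xi(z_\xi)-1/q)_+\in[0,1]$. For a polynomial $y$, let $\chi_\xi(y)$ be $1$ if $y(\xi)=z_\xi$ and $-1$ otherwise. Then
\[
\beta_\xi\chi_\xi(y)\ge A_\xi(y(\xi))-1/q.
\]
This is clear if $y(\xi)=z_\xi$. It follows from maximality if $\beta_\xi=0$, and from~\eqref{eq:inner} in the remaining case. If $A(y)>2N'/q$, summing over $\xi$ gives
\[
\sum_\xi\beta_\xi\chi_\xi(y)\ge\frac{PA(y)}{N'}-\frac Pq>\frac Pq\ge L.
\]
For Reed--Solomon codes, Forney's theorem~\cite{forney} states the following. Given symbols $z_\xi$ and weights $\beta_\xi\in[0,1]$, at most one polynomial of degree less than $L$ has $\sum_\xi\beta_\xi\chi_\xi(y)>L-1$, and if it exists it can be found in polynomial time. Our decoder returns this polynomial if it exists and has coefficients in $\{0,1\}$. Otherwise it returns the zero string. It needs only $qP^2$ counters, one for each symbol and each pair $(\xi,b)$.

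\textbf{Part 2 (Two bounds on agreement):} Distinct polynomials of degree less than $L$ coincide at fewer than $L\le P/q$ points. Their codewords therefore coincide in at most $2N'/q$ positions, so
\begin{equation}\label{eq:pair}
A(y)+A(y')\le4N/q\qquad(y\ne y').
\end{equation}
Next, compare the contributions of one of the first $N'$ steps to $A(y_p)$ and to $a$. They are equal unless a well-formed message with index $p$ arrives over an attacked edge. Suppose one does. If the edge $\{i,p\}$ is present and not attacked, the position is blank and the contributions are $0$ and $1$. Otherwise the step contributes $0$ to $a$ and at most $1$ in absolute value to $A(y_p)$. Allowing for the last $N-N'$ steps, we get
\begin{equation}\label{eq:true}
|A(y_p)-a|\le f+N/q.
\end{equation}

\textbf{Part 3 (Conclusion):} If $\hat y=y_p$, the left side of~\eqref{eq:link} is at most $|A(y_p)_+-a|$, and~\eqref{eq:true} applies because $a\ge0$. Suppose $\hat y\ne y_p$. Then $r+A(y_p)\le4N/q$, by~\eqref{eq:pair} if $r>0$ and by Part~1 if $r=0$. With~\eqref{eq:true}, the left side of~\eqref{eq:link} is at most $r+a\le f+5N/q$.
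\end{proof}

The second lemma bounds the score in terms of $\kappa_l=\min_\Scal\sum_{t\in\Phi_l}d_t(\Scal)$, the minimum cut of frame $l$.

\begin{lemma}\label{lem:flow}
Consider a flow with sign $\sigma$ whose frames $k,\dots,k+J-1$ are long, and let $T=T_{k+J}$. Its final score satisfies
\[
\sigma Y\ge\sum_{l=k}^{k+J-1}\kappa_l-2Z(T)-3\delta T.
\]
\end{lemma}
\begin{proof}
Negating all levels, guesses and scores if necessary, assume $\sigma=1$. Define
\[
w(h)=\min\{1,(1-h/H)_+\},\qquad\phi(h)=\int_h^\infty w(s)\,ds.
\]
In a given frame write $w_i=w(h_i)$. The source has $w_j=0$ and the sink has $w_v=1$. We bound $\sum_iw_ig_i$ from below and then show that the relays account for little of it.

\textbf{Part 1 (One frame):} Fix frame $l$, and let $e_{ip}$ count its steps in which $\{i,p\}$ is attacked. An attacked edge delivers at most one message to each end, so $\sum_pf_{ip}\le\sum_pe_{ip}$. Apply Lemma~\ref{lem:link} to each term of~\eqref{eq:g}. Since $q\ge5n^2/\delta$,
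\[
g_i\ge\sum_{p\ne i}\big(a_{ip}\sgn(h_p-h_i)-e_{ip}\big)-\delta N_l/n.
\]
As $w$ is nonincreasing, $(w_i-w_p)\sgn(h_p-h_i)=|w_i-w_p|$. Also $w_i+w_p\le2-|w_i-w_p|$. Multiplying by $w_i$ and summing over $i$ gives
\begin{align*}
&\sum_iw_ig_i+\delta N_l\\
&\quad\ge\sum_{\{i,p\}}\big(a_{ip}|w_i-w_p|-e_{ip}(w_i+w_p)\big)\\
&\quad\ge\sum_{\{i,p\}}(a_{ip}+e_{ip})|w_i-w_p|-2\sum_{\{i,p\}}e_{ip}.
\end{align*}
For $s\in[0,1)$, the set $\Scal_s=\{i:w_i\le s\}$ contains the source but not the sink, so it is a cut. The first sum in the last line equals $\int_0^1\sum_{t\in\Phi_l}d_t(\Scal_s)\,ds\ge\kappa_l$. Therefore
\begin{equation}\label{eq:frame}
g_v+\!\!\sum_{\text{relays }i}\!\!w_ig_i\ge\kappa_l-2\big(Z(T_{l+1})-Z(T_l)\big)-\delta N_l.
\end{equation}

\textbf{Part 2 (Relays):} The function $\phi$ is nonnegative, nonincreasing and zero on $[H,\infty)$, so projection onto $[-H,H]$ does not increase it. Its derivative $-w$ is $(1/H)$-Lipschitz, and $|g_i|\le nN_l$. Thus the next level $h_i^+$ of a relay satisfies
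\[
\phi(h_i^+)\le\phi(h_i+g_i)\le\phi(h_i)-w_ig_i+\frac{n^2N_l^2}{2H}.
\]
We have $\phi(0)=H/2$ and $\sum_lN_l^2\le2\eta T^2$. Since $T\ge1/\eta\ge n/\delta$, we also have $\delta T/n\le H\le2\delta T/n$. Telescoping, the sum of $w_ig_i$ over the $J$ frames is at most
\[
\frac H2+\frac{n^2\eta T^2}H\le\frac{\delta T}n+\frac{n^3\eta T}\delta=\frac{2\delta T}n.
\]

\textbf{Part 3 (Conclusion):} Sum~\eqref{eq:frame} over the $J$ frames. The terms $g_v$ add up to $Y$, the relays contribute at most $2\delta T$, and $\sum_lN_l\le T$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:coop}--\ref{as:io} hold. Suppose the agents run BRQ-learning on a network of mean connectivity at least $\lambda$ under a rate-$\rho$ attack, where
\begin{equation}\label{eq:cond}
2\rho+3\delta<(1-\theta)\lambda.
\end{equation}
Such $\theta,\delta$ exist whenever $2\rho<\lambda$. Then, for every agent $i$:
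\begin{enumerate}
\item[(a)] Almost surely, $\Qbf^i(t)\to\Qbf^*$ and $\Vbf^i(t)\to\Vbf^*$.
\item[(b)] Let $\tau(t)=T_k$ for $t\in\Phi_{k+J}$. Almost surely, for all large $t$ we have $\tau(t)\ge(1-\delta)\theta t$ and
\[
\|\hat c^i(t)-\bar c(\tau(t))\|\le1/\tau(t).
\]
\item[(c)] In each step the agent broadcasts at most one message, of at most $3\log_2n+\log_2(1/\delta)+5$ bits. Its memory and its number of arithmetic operations at step $t$ are polynomial in $n$, $|\Xcal||\Ucal|$, $1/\delta$, $\log(2/\theta)$ and $\log t$.
\end{enumerate}
\end{theorem}
\begin{proof}
We start with (c). A message takes $\lceil\log_2n\rceil+\log_2q$ bits, and $q<10n^2/\delta$. At most $Jn^2\ell_k$ flows are active in frame $k$, so
\[
L_k\le Jn^2\ell_k\lceil\log_2(2T_{k+J}+1)\rceil.
\]
Here $J=O(\eta^{-1}\log(2/\theta))$ and $T_{k+J}\le(1+2\eta)^JT_k$. Together with Lemma~\ref{lem:link}, this proves (c). It also shows that $L_k=O(\log^2T_k)$ as $k\to\infty$. Since $N_k\ge\eta T_k$, all but finitely many frames are long.

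For (b), put $\vartheta=1/(1+\eta)$. Frame $l$ contains $[\vartheta T_{l+1},T_{l+1})$, and $N_l/T_{l+1}\to1-\vartheta$. There are finitely many cuts, so $\liminf_l\kappa_l/N_l\ge\lambda$. The frames $k,\dots,k+J-1$ have total length $T_{k+J}-T_k\ge(1-\theta)T_{k+J}$. Lemma~\ref{lem:flow} now gives
\[
\sigma Y\ge\big((1-\theta)\lambda-2\rho-3\delta-o(1)\big)T_{k+J}
\]
uniformly over the flows opened at $T_k$. By~\eqref{eq:cond}, for all large $k$ every agent reads every $k$-th snapshot without error.

The tables $\bar c^j(t)$ converge by Lemma~\ref{lem:q}, so clipping eventually has no effect. Rounding changes each entry by at most $1/T_k$. By the minimality of $J$ and since $2\eta\le\delta$,
\[
\liminf_t\frac{\tau(t)}t=(1+\eta)^{-J-1}>\frac\theta{(1+\eta)^2}\ge(1-\delta)\theta.
\]
This proves (b). Hence $\hat c^i(t)\to\mu$, and (a) follows from Lemma~\ref{lem:q} and $\|\Vbf^i(t)-\Vbf^*\|\le\|\Qbf^i(t)-\Qbf^*\|$.
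\end{proof}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:coop}--\ref{as:io} hold, and take $\theta=1/(2n)$ and $\delta=1/8$. Messages then have at most $3\log_2n+8$ bits. If every $\Gcal(t)$ is $(2F+1)$-edge-connected, all agents converge almost surely to $\Qbf^*$ and $\Vbf^*$ under every rate-$F$ attack. If every $\Gcal(t)$ is $(6F+1,0)$-redundant, they do so under every rate-$3F$ attack.
\end{corollary}
\begin{proof}
An $r$-edge-connected simple graph has $r<n$, so $(1-\theta)r>r-1/2>(r-1)+3\delta$. Apply Proposition~\ref{prop} and Theorem~\ref{thm:main} with $\rho=(r-1)/2$, for $r=2F+1$ and $r=6F+1$.
\end{proof}

\begin{remark}
Corollary~\ref{cor} gives the conclusion of~\cite[Thm.~1]{lp} under weaker hypotheses on both the network and the attack, and the agents need not know $F$. It also answers the question on communication overhead in~\cite[Remark~1]{lp}. \hfill$\bullet$
\end{remark}

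\section{Limits of Resilient Learning}
We now show that the threshold and the delay in Theorem~\ref{thm:main} are optimal, and we describe what can be learned beyond the threshold. The graph sequence is fixed in this section. Algorithms may be randomized, may send messages of any length, and may know the graphs and the edge on which each message arrives.

Call an MDP \emph{elementary} if it has one state and one action, and its costs are independent across agents and i.i.d.\ in time. Then $Q^*=\mu/(1-\gamma)$. The next lemma adapts the classical cut-splitting argument~\cite{dolev,pelc}.

\begin{lemma}\label{lem:split}
Fix an algorithm, a cut $\Scal$, a time $\tau$, and elementary MDPs $\Mcal_0,\Mcal_1$ whose cost laws agree outside $\Scal$. There are attacks on $\Mcal_0$ and on $\Mcal_1$, each with
\[
Z(t)\le\Big\lceil\tfrac12\textstyle\sum_{\tau\le s<t}d_s(\Scal)\Big\rceil\quad\text{for all }t,
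\]
such that the total variation distance between the two laws of the history of the agents outside $\Scal$ is at most that between the two laws of the costs before time $\tau$.
\end{lemma}
\begin{proof}
List chronologically the pairs $(s,e)$ such that $s\ge\tau$ and $e\in\Ecal(s)$ crosses $\Scal$. Color them $0$ and $1$ alternately. Consider an auxiliary system that runs without attack until time $\tau$. It then duplicates the agents of $\Scal$, with their memories, into groups $\Scal^0$ and $\Scal^1$. From then on, group $\Scal^b$ draws its costs as in $\Mcal_b$. Both groups receive everything sent into $\Scal$. On a pair of color $b$, the outside agent hears from $\Scal^b$.

In $\Mcal_b$ the attacker realizes this system by letting the real agents play $\Scal^b$, simulating $\Scal^{1-b}$, and attacking only the pairs of color $1-b$. Given the costs before $\tau$, the law of the auxiliary system does not depend on $b$. The claim follows from the data-processing inequality.
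\end{proof}

\begin{theorem}\label{thm:delay}
Let the network be a fixed graph of edge connectivity $\lambda>2\rho$. Let $\Scal$ be a minimum cut with $|\Scal|\ge n/2$, and let $v\notin\Scal$. Fix an algorithm and $t\ge1$, and put $\tau=\lceil(1-2\rho/\lambda)t\rceil$. Attacks with $Z(s)\le\rho s+1$ for all $s$ can achieve the following.
\begin{enumerate}
\item[(a)] For any two elementary MDPs that agree outside $\Scal$, the laws of the history of $v$ before time $t$ are no further apart in total variation than the laws of the costs before time $\tau$.
\item[(b)] For some elementary MDP with Gaussian costs of unit variance,
\[
\Pbb\left(|Q^v(t)-Q^*|\ge\frac1{(1-\gamma)\sqrt{8n\tau}}\right)\ge\frac14.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Use the attacks of Lemma~\ref{lem:split} and stop them at time $t$. For $\tau\le s\le t$ we have $s-\tau\le2\rho s/\lambda$, so $Z(s)\le\lambda(s-\tau)/2+1\le\rho s+1$. This proves (a).

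For (b), let $\epsilon=1/(2\sqrt{|\Scal|\tau})$. Give all agents in $\Scal$ mean $\epsilon$ in one MDP and mean $-\epsilon$ in the other, and give the remaining agents mean $0$. The two laws of the costs before $\tau$ have relative entropy $2\epsilon^2|\Scal|\tau=1/2$. By Pinsker's inequality their distance is at most $1/2$. By (a), in one of the two MDPs $Q^v(t)$ fails to have the sign of $Q^*$ with probability at least $1/4$. Finally, $(1-\gamma)|Q^*|=\epsilon|\Scal|/n\ge1/\sqrt{8n\tau}$.
\end{proof}

\begin{remark}
Condition~\eqref{eq:cond} permits any $\theta<1-2\rho/\lambda$ once $\delta$ is small. Theorem~\ref{thm:main}(b) thus comes arbitrarily close to the limit in Theorem~\ref{thm:delay}(a). An agent that also stores transition counts can solve the empirical MDP of time $\tau(t)$ with costs $\hat c^i(t)$. Optimal Q-values are $(1-\gamma)^{-1}$-Lipschitz in the costs, so the result is eventually within $1/((1-\gamma)\tau(t))$ of the centralized estimate from $\tau(t)$ steps. In the Gaussian case that estimate has standard deviation $1/((1-\gamma)\sqrt{n\tau(t)})$, which matches Theorem~\ref{thm:delay}(b) up to an absolute constant. This rate concerns the model-based output; the speed of~\eqref{eq:q} also depends on its step sizes. \hfill$\bullet$
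\end{remark}

Our last result covers every graph sequence and every rate. For an agent $v$, let
\[
n_v=\max\{|\Scal|:\Scal\text{ a cut},\ v\notin\Scal,\ \overline\omega(\Scal)\le2\rho\},
\]
with $n_v=0$ if there is no such cut. Fix $R>0$ and $\gamma$. An algorithm \emph{guarantees error $\epsilon$ at $v$} if $\limsup_t\|\Qbf^v(t)-\Qbf^*\|\le\epsilon$ almost surely, for every rate-$\rho$ attack and every MDP that satisfies Assumptions~\ref{as:mdp}--\ref{as:io} and has all $\mu^i_{x,u}\in[0,R]$.

\begin{theorem}\label{thm:error}
For every graph sequence and every $\rho\ge0$, the smallest error that can be guaranteed at $v$ is
\[
\epsilon_v=\frac{R\,n_v}{2n(1-\gamma)},
\]
and one algorithm attains it at all agents. In particular, on a network with time averages, all agents can learn $\Qbf^*$ if and only if $2\rho<\lambda$.
\end{theorem}
\begin{proof}
\textbf{Part 1 (Lower bound):} Suppose $n_v>0$ and let $\Scal$ attain it. Let all costs be $0$ in $\Mcal_0$. In $\Mcal_1$, let them be $R$ on $\Scal$ and $0$ elsewhere. Lemma~\ref{lem:split} with $\tau=0$ gives rate-$\rho$ attacks under which the outputs of $v$ have the same law. The two optimal values differ by $2\epsilon_v$. Every output sequence therefore has limit superior error at least $\epsilon_v$ for one of them, and in one of the MDPs this event has probability at least $1/2$.

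\textbf{Part 2 (Algorithm):} Choose $\rho'>\rho$ such that every cut with $\overline\omega(\Scal)>2\rho$ has $\overline\omega(\Scal)>2\rho'$. At each time $k\ge1$ the agents start a \emph{session}. The input of agent $i$ is $\bar c^i(k)$, projected onto $[0,R]$ and rounded to multiples of $R/k$. A \emph{profile} is a list of $n$ possible inputs. The \emph{view} of an agent consists of its input and everything it has received in the session, by step and edge. In every step each agent sends its view to its neighbors.

An attack on session $k$ is \emph{admissible} up to time $t$ if, for every $s\le t$, it makes at most $\rho's$ edge selections during $[k,s)$. A profile is \emph{plausible} for $v$ at time $t$ if, together with some admissible attack, it produces the view of $v$. The session is \emph{settled} for $v$ if there is a plausible profile and any two plausible profiles differ in at most $n_v$ inputs. Agent $v$ takes the latest settled session and computes the average input of each plausible profile. It sets each entry of $\hat c^v(t)$ to the midpoint of the range of these averages, or to $0$ if no session is settled. It then applies~\eqref{eq:q}.

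\textbf{Part 3 (Sessions settle):} For all large $k$ the actual attack is admissible forever, so the true profile is always plausible. Fix such a $k$. Call a cut \emph{large} if it omits $v$ and has more than $n_v$ elements. Every large cut has $\overline\omega(\Scal)>2\rho'$. Hence there are times $k=t_0<t_1<\dots<t_n$ such that, for each $m<n$ and each large cut $\Scal$,
\begin{equation}\label{eq:wide}
\sum_{t_m\le s'<s}d_{s'}(\Scal)>2\rho's\quad\text{for some }s\in(t_m,t_{m+1}].
\end{equation}

Suppose two profiles that differ in more than $n_v$ inputs are plausible at a time $t\ge t_n$, and compare the corresponding executions. The set of agents whose views differ never shrinks, and it is a large cut at all times in $[k,t_n]$. It can grow fewer than $n$ times, so it equals a fixed $\Scal$ throughout some $[t_m,t_{m+1}]$. During $[t_m,t_{m+1})$, every edge crossing $\Scal$ must be attacked in at least one execution. Otherwise its outer end would receive different messages and join the set. By admissibility, the sum in~\eqref{eq:wide} is then at most $2\rho's$ for every $s\le t_{m+1}$, a contradiction. So session $k$ is settled at all times $t\ge t_n$.

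\textbf{Part 4 (Error):} By Part~3, the index of the session used by $v$ tends to infinity. In that session the averages of the plausible profiles lie within $Rn_v/n$ of each other, and they eventually include the true average. The true average tends to $\mu$. Thus $\limsup_t\|\hat c^v(t)-\mu\|\le Rn_v/(2n)$, and Lemma~\ref{lem:q} gives error $\epsilon_v$.

All $n_v$ vanish exactly when every cut has $\overline\omega(\Scal)>2\rho$. The last assertion now follows from Proposition~\ref{prop}(c).
\end{proof}

\begin{remark}
The algorithm in this proof serves only to identify the limit. Unlike BRQ-learning, it knows the graphs and has no bound on message length or computation. \hfill$\bullet$
\end{remark}

\section{Example}
We evaluate the bounds on the network simulated in~\cite{lp}. It has seven mutually adjacent core agents and three outer agents joined to the whole core, for a total of $42$ edges. The guarantee of~\cite{lp} covers one attacked edge per round.

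The edge connectivity is $7$, so Theorem~\ref{thm:main} covers every rate below $3.5$. The parameters of Corollary~\ref{cor} cover rate $3$ and give $q=4096$, that is, $16$-bit messages. At rate $3.5$, the only cuts of width at most $7$ separate one outer agent from the rest. Hence $n_v=1$ for core agents and $n_v=9$ for outer agents. With $R=50$ and $\gamma=0.9$, their optimal errors are $25$ and $225$.

For rate $1$, ten agents need only the $15$ edges of the Petersen graph, which is $3$-edge-connected. This graph has girth five, so it is not $(r,r')$-redundant for any $r\ge2$. Corollary~\ref{cor} applies even if the attacker permutes its vertices at every step.

These are asymptotic guarantees, and we report no experiments. Our constants are not optimized, and the time before frames become long is polynomial in the parameters but large.

\section{Conclusion}
Exact distributed Q-learning does not require a cap on the number of edges attacked in each step. It is possible on unknown time-varying networks, with logarithmic-size messages, as soon as the average attack rate is below half the mean connectivity. The attack then amounts to a delay, whose optimal length we identified. We also found the optimal error at every higher rate. It remains open whether the errors of Theorem~\ref{thm:error} can always be attained efficiently, and whether the results extend to directed networks.

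\end{document}
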